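# A Constant-Factor Approximation for Robust Seriation with Toeplitz Robinson Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust seriation asks for the permutation that brings a symmetric matrix closest to a strong Robinson matrix, taken here to be a Toeplitz matrix whose entries do not increase away from the diagonal. For every fixed $1\le p<\infty$, we give a randomized polynomial time algorithm that solves this problem in the entrywise $\ell_p$ norm within a constant factor, in expectation. This covers the $\ell_1$ and Frobenius norms. The factor depends only on $p$, and nothing is assumed about the input or about the decay of the similarities. The problem has no polynomial time approximation scheme unless P = NP. If the fitted matrix may have non-constant diagonals, our guarantee holds with an additional additive term.

## 1. Introduction

Seriation arranges $n$ elements on a line so that similar elements are close. It goes back to Robinson [1951], and arises in genome assembly, where repeats create large similarities between distant reads. To handle such errors, Recanati et al. [2018] proposed fitting the data by a matrix of the following kind.

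**Definition 1.1.** A symmetric matrix $S$ is a *strong-R-matrix* if $S_{ij}\le S_{kl}$ whenever $|i-j|\ge|k-l|$.

Equivalently, $S_{ij}=\theta(|i-j|)$ for a nonincreasing *profile* $\theta$. We write $\mathcal S_R$ for this class. This is the definition printed in Recanati et al. [2018]. Their discussion also admits the larger class $\mathcal S_R'$, where the inequality is imposed only for $|i-j|>|k-l|$. Given a symmetric matrix $A$, their problem reads

$$
\begin{array}{ll}\text{minimize}&\|S-\Pi A\Pi^T\|_p\\ \text{such that}&\Pi\text{ is a permutation matrix},\quad S\in\mathcal S_R,\end{array}\tag{Robust Seriation}
$$

where the norm is entrywise. They showed that the planted order is optimal for a binary band matrix with a limited number of extra entries, and compared several heuristics.

When the optimum is zero, the problem can be solved in polynomial time [Atkins et al., 1998; Laurent and Seminaroti, 2015]. Recovery under random noise is studied by Cai and Ma [2022], Berenfeld et al. [2024] and Issartel et al. [2024]. Much less is known for arbitrary inputs. Chepoi and Seston [2011] obtain a factor 16 for fitting general Robinson matrices in $\ell_\infty$, a norm that one outlier can dominate. Dhamdhere [2004] obtains a factor $O(\log n)$ for fitting line metrics in $\ell_1$. With a fixed profile, Robust Seriation is a graph similarity problem, which is NP-hard already when one graph is a path [Grohe et al., 2018]. We know of no published approximation guarantee for Robust Seriation with finite $p$.

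Our contribution is a constant-factor approximation for every fixed finite $p$. Section 2 states the results, Section 3 gives the algorithm and Section 4 analyzes it. The remaining proofs are in the Supplementary Material.

The outline follows the tree fitting algorithm of Cohen-Addad et al. [2021]: solve each scale separately, remove conflicts by linear programming, then merge from the bottom up while keeping a reliable core in each cluster. Here the clusters are ordered, and errors of position can accumulate across scales. We control this by a stopping time argument in the style of John and Nirenberg [1961].

## 2. Robust Seriation

### 2.1. Main results

Let $V$ be the set of elements. An *order* is a bijection $\pi:V\to\{1,\dots,n\}$. Write $d_\pi(u,v)=|\pi(u)-\pi(v)|$ and $T_\pi(\theta)_{uv}=\theta(d_\pi(u,v))$. Inputs are rational, and $p\in[1,\infty)$ is fixed.

**Theorem 2.1.** *There are a constant $C_p$ and a randomized polynomial time algorithm which, given a symmetric matrix $A$ and a profile $\theta$, returns an order $\sigma$ with*
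$$\mathbb E\|A-T_\sigma(\theta)\|_p\le C_p\min_\pi\|A-T_\pi(\theta)\|_p .$$

For example, a permuted binary band matrix with $s$ flipped entries is reordered with $O(s)$ expected errors, for any $s$ and any bandwidth.

**Theorem 2.2.** *A randomized polynomial time algorithm returns a solution of Robust Seriation with expected error at most $4C_p\,\mathrm{opt}$, where $\mathrm{opt}$ is the optimum. If $\mathrm{opt}'$ is the optimum over $\mathcal S_R'$, then $\mathrm{opt}\le \mathrm{opt}'+(2n)^{1/p}(\max A_{uv}-\min A_{uv})$.*

**Proof.** Sorting does not increase $\ell_p$ distances. The sorted entries of $T_\pi(\theta)$ form one constant block for each distance $d$, whatever $\pi$ is. Split the sorted entries of $A$ into the same blocks, and let $\theta(d)$ be the entry of block $d$ that fits this block best.

Let $(\pi,\theta^*)$ be optimal. Replacing $\theta^*(d)$ by the nearest entry of its block at most doubles each error, so $\theta$ fits the sorted entries within $2\,\mathrm{opt}$. Hence $\|T_\pi(\theta)-T_\pi(\theta^*)\|_p\le3\,\mathrm{opt}$, and we apply Theorem 2.1 to $\theta$.

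For the last claim, clip an optimal matrix of $\mathcal S_R'$ to the range of $A$, and replace each diagonal by its minimum. Each distance accounts for at most $2n$ entries, and the ranges of different diagonals have disjoint interiors. ∎

**Proposition 2.3.** *For some $\varepsilon>0$ depending on $p$, approximating Robust Seriation within $1+\varepsilon$ is NP-hard.*

**Proof.** Let $c(G)$ be the least number of disjoint paths covering a graph $G$ with $N$ vertices. For some $\varepsilon_0>0$, finding a cover with at most $c(G)+\varepsilon_0N$ paths is NP-hard in graphs of bounded degree. This is the hardness of the traveling salesman problem with distances one and two [Papadimitriou and Yannakakis, 1993; Arora et al., 1998].

Add a disjoint path on $N^2$ vertices, and let $A$ be the adjacency matrix with unit diagonal. An order with $c$ consecutive non-edges covers $G$ by at most $c$ paths, and $c=c(G)$ is attainable. Such an order has $2(|E(G)|-N+2c)=O(N)$ mismatches with the profile $(1,1,0,\dots,0)$.

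By sorting, any solution with error $O(N^{1/p})$ has $\theta(1)=1-o(1)$ and $\theta(2)=o(1)$. Each of these mismatches then costs at least $1-o(1)$. So a $(1+\varepsilon)$-approximation has $c\le c(G)+\varepsilon_0N$ for small $\varepsilon$ and large $N$. ∎

### 2.2. Scales, cells and strands

The rest of the paper proves Theorem 2.1. We may assume $n$ is large. The main diagonal contributes a constant, so we set the diagonal of $A$ to $\theta(1)$. We put $\theta(d)=\theta(1)$ for $d\le0$ and $\theta(d)=\theta(n-1)$ for $d\ge n$. Fix an optimal order $\pi$, and let $\mathrm{OPT}=\|A-T_\pi(\theta)\|_p^p$.

Let $\Lambda$ be a sufficiently large absolute power of two, and let $\eta=\Lambda^{-4(\lceil p\rceil+1)}/12$. For *round* $i\ge0$, put
$$h_i=\Lambda^{4i},\qquad R_i=\Lambda^{12}h_i,\qquad (\kappa_i,G_i,\Gamma_i)=\begin{cases}(0,0,1)&i=0,\\(\Lambda h_i,\ \Lambda^5h_i,\ R_{i-1})&i\ge1.\end{cases}$$
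The last round is the first with $\kappa_i\ge n$. Constants in $O(\cdot)$ are absolute and independent of $\Lambda$, so $O(k)$ means zero when $k=0$. Constants in $\lesssim$ may depend on $p$ and $\Lambda$.

Let $n'=\lfloor n/2\rfloor$. Up to a constant, $\theta$ is the sum of its *near part* $\theta^N=\max(\theta,\theta(n'))$ and its *far part* $\theta^F=\min(\theta,\theta(n'))$. A *cell* of round $i$ is an interval $I=[a,a+h_i]$, with $a\in h_i\mathbb Z$ for the near part and $a\in n+1+h_i\mathbb Z$ for the far part. Its *mass* under a profile $\vartheta$ is $\vartheta(I)=\vartheta(a)-\vartheta(a+h_i)$. Its *children* are its subcells of round $i-1$.

A *list* $P$ is a sequence of distinct elements, with rank function $r_P$ and distance $d_P$. Orders are lists. An *isometry* is a map $x\mapsto\pm x+c$ of $\mathbb Z$. If two functions give the same pairwise distances within $e$, they agree within $2e$ up to an isometry, as one sees by aligning the extreme elements.

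A *$k$-strand* of $P$ is a set $S\subseteq P$ on which $r_P$ and $\pi$ agree within $k$ up to an isometry, and whose $\pi$-hull contains at most $k$ other elements. Here the *hull* is the smallest interval containing the set. The hull of $S$ in $P$ then contains at most $3k$ other elements. In round $i$, a *cover* of a set by $r$ strands that misses $b$ elements has *cost* $b+h_ir$.

We can *trim* $r$ strands to make their $\pi$-hulls disjoint, losing at most $k$ elements per strand. For strands of an order with $k\le R_i$, we can then delete from each strand the elements within $3R_i$ of another strand's hull, in either order. This *separates* the strands and loses $O((r-1)R_i)$ elements. Of separated strands we use only the isometries, the disjoint hulls and the mutual distances.

## 3. Robust Seriation Algorithm

### 3.1. Reference orders

Let $\omega_i=h_i\sum\theta^N(I)^p$, summed over the near cells $I\subseteq[\Gamma_i,\infty)$ of round $i$. By Hölder's inequality, $\omega_i\le\Lambda^{4p}\omega_{i-1}$.

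**Lemma 3.1.** *One can sample orders $\tau_i$, and there are numbers $b_i$ with $\mathbb E\sum_i\omega_ib_i\lesssim\mathrm{OPT}$, such that $1+O(b_i/h_i)$ many $(\kappa_i/2)$-strands of $\tau_i$ cover all but $O(b_i)$ elements. If $b_i<h_i$, then after possibly reversing $\tau_i$, we have $|\tau_i-\pi|\le\kappa_i/2$ on all but $b_i$ elements.*

The far part gives information about absolute positions. A *test* consists of a round $i$, a weight, a map $\lambda:\mathbb Z\to\mathbb Z$ and a reference $y:V\to\{1,\dots,n\}$. An order $\rho$ has a *mismatch* at $u$ if $|\lambda(y(u))-\lambda(\rho(u))|>\kappa_i/2$. We use two kinds of tests.

- Let $I$ be a far cell of positive mass. Pass repeatedly to a heaviest child, with a fixed rule for ties, until a unit cell $[d,d+1]$ is reached. Put $m(I)=n-d$. The *left* and *right tests* of $I$ have weight $w_I=|I|\theta^F(I)^p$ and maps $\min(x,m(I))$ and $\min(n+1-x,m(I))$.
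- Each round with $b_i<h_i$ has a *full test*, with weight $\omega_i$, map $\lambda(x)=x$ and reference $\tau_i$, correctly oriented.

**Lemma 3.2.** *One can sample references for the left and right tests, using $O(\log n)$ bits of advice, so that the expected weighted number of mismatches of $\pi$ is $\lesssim\mathrm{OPT}$.*

Both lemmas are proved in §6.1. After the random choices, we enumerate the advice bits, the rounds with a full test and their orientations. There are polynomially many possibilities, and we analyze the correct one.

Let $\tau$ be an order with the least weighted number of mismatches, found by solving an assignment problem. For each test and each $u$, call the set
$$\{x:|\lambda(x)-\lambda(\tau(u))|\le\kappa_i\}$$
a *claim* about $u$. It is an interval containing $\tau(u)$, equal to $[\tau(u)-\kappa_i,\tau(u)+\kappa_i]$ if it is bounded. A claim is *false* if it does not contain $\pi(u)$. This requires a mismatch of $\tau$ or of $\pi$, so the false claims have expected weight $\lesssim\mathrm{OPT}$.

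### 3.2. Removing conflicts

We may drop a claim at the price of its weight, drop an element from $\tau_i$ at price $\omega_i$, or cut $\tau_i$ between two consecutive positions at price $\omega_ih_i$. Positions are not renumbered.

The *absolute chart* of round $i$ consists of the elements with a kept bounded claim of round $i$. Its coordinate is $\tau$. A *relative chart* of round $i$ consists of the kept elements in a maximal uncut interval of $\tau_i$. Its coordinate is $\tau_i$.

**Lemma 3.3.** *In polynomial time, and at expected price $\lesssim\mathrm{OPT}$, one can ensure the following.*

- **(C1)** *Each relative chart of round $i$ has an isometry $g$ such that $g(\tau_i(u))$ is within $\kappa_i$ of every kept claim about $u$, for every $u$ in the chart.*
- **(C2)** *Let $u,v$ have coordinates at distance $d$ in a common chart, either absolute of round at most $i$ or relative of round less than $i$. Suppose both are kept in $\tau_i$. If $d\le2R_i$, or if no cut of $\tau_i$ separates them, then $|d_{\tau_i}(u,v)-d|\le4\kappa_i$.*

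**Proof.** We first show that a cheap solution exists. Drop the false claims. Separate the strands of Lemma 3.1, drop the elements outside them, and cut between consecutive strands. The expected price is $\lesssim\mathrm{OPT}$. Each relative chart is one strand, which gives (C1). In (C2) we have $|d-d_\pi(u,v)|\le2\kappa_i$, and either hypothesis puts $u,v$ in the same strand.

For each orientation, (C1) asks that certain intervals of offsets intersect. By Helly's theorem on the line, a violation is therefore witnessed by at most four claims, four elements and one uncut interval. A violation of (C2) is witnessed by four claims or elements and at most two uncut intervals. We obtain a covering problem with polynomially many constraints, each with at most nine terms, where an interval contributes the sum of its cut variables.

Solve the linear relaxation. Drop every claim or element whose variable is at least $1/9$. Cut $\tau_i$ whenever the running sum of its cut variables reaches a new multiple of $1/9$. This satisfies every constraint and loses a factor of at most nine. ∎

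### 3.3. Assembly

We maintain a partition of $V$ into lists called *pieces*, each *active* or *frozen*. Initially the pieces are active singletons.

> **Algorithm 1.** Robust seriation with a given profile.
>
> 1. Sample the references. For each value of the advice, do steps 2 to 4.
> 2. Compute $\tau$ and the charts.
> 3. In each round $i=0,1,\dots$, perform four steps, at *scales* $\kappa_i,\Lambda\kappa_i,\Lambda^2\kappa_i,\Lambda^3\kappa_i$: freeze on the left, freeze on the right, merge on the absolute chart, and merge on the relative charts.
> 4. Obtain $\sigma$ by sorting the keys assigned during freezing.
> 5. Output the best order found.

When sorting keys, we break ties by a fixed order of the pieces, and then by the order within the oriented piece. Powers with exponent $p$ need only be computed with small relative error.

**Merging at scale $k$.** Let $t$ denote the chart coordinate. For each active piece $P$, choose a chart and an isometry $g$ maximizing the number of *matched* elements. These are the $u\in P$ in the chart with $|g(r_P(u))-t(u)|\le200k$. *Admit* $P$ to this chart if at most $\eta\min(|P|,k)$ elements are unmatched, and orient it by $g$. Other pieces stay unchanged.

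An admitted piece is *long* if $|P|>1000k$. In that case, shorten the interval $g([1,|P|])$ by $500k$ at each end, and give $u$ the key in this interval nearest to $g(r_P(u))$. In a *short* piece, every key is the lower median of $t$ on the piece.

Sort the admitted elements of each chart by key. A *block* is a long piece together with the short pieces inside it, or a remaining short piece. A position is *lost* if it is not the coordinate of a matched element of a piece admitted to this chart. The *defect* of a run of consecutive blocks is its number of unmatched elements, plus the number of lost positions strictly between its extreme keys.

Starting from single blocks, join adjacent runs whenever their union has defect at most $10^4k$. The final runs are the new active pieces. The *core* of a new piece consists of its matched elements, and its *children* are the pieces it was built from. An initial singleton is its own core.

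**Lemma 3.4.** *The long pieces of a chart have disjoint key ranges, and each new piece $P$ has the following properties.*

- **(P1)** *On its core, $r_P$ agrees with $t$ within $O(k)$, up to translation. Only $O(k)$ elements of $P$ are outside the core.*
- **(P2)** *Each child $Q$ has at most $\eta|Q|$ elements outside the core of $P$. It appears in $P$ in its own order or reversed, with $O(k)$ other elements inserted.*

The proof is in §6.2. Scales grow geometrically, so at any later step of scale $k$ these $O(\cdot)$ errors, summed over generations, are at most $k/4$.

By (C1) and (P1), each piece has *targets* $x(u)$, an isometric image of its ranks, with the following property. At any later scale $k$, each core element has its target within $k$ of every kept claim about it. For absolute charts and singletons this holds because $\tau(u)$ lies in all claims about $u$. The interval of targets is the *span* of the piece.

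**Freezing on the left at scale $k$.** We maintain a free interval $[\alpha,\beta]$, initially the whole line. Put $s=1000k$. An element, active or frozen, is *pinned* if it belongs to the absolute chart of the round and $|x(u)-\tau(u)|\le200k$.

Call $\ell\in\mathbb Z\cup\{\infty\}$ *safe* if at most $k$ unpinned elements have $\min(x(u),\tau(u))\le\ell$. Take the largest safe $\ell$, and call $z=\ell-s$ the *frontier*. Pieces are oriented by their targets.

1. Take the active pieces with more than $s$ targets in $(-\infty,z]$, in increasing order of smallest target. Freeze each *along its span*: the key of $u$ is $x(u)$ if this lies in $[\alpha,\beta]$, and is $\alpha-\frac13$ or $\beta+\frac13$ if it lies below or above. Then set $\alpha$ to one more than the largest target of the piece in $[\alpha,\beta]$.
2. Freeze *at a point* each remaining active piece whose lower median of $\tau$ is at most $z$. This median is the key of all its elements. Finally replace $\alpha$ by $\max(\alpha,z+1)$.

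Freezing on the right is the mirror image. In the last round $\infty$ is safe, so every piece is eventually frozen.

**Lemma 3.5.**

(a) *Rule 1 is well defined, and the key range of a piece frozen by it contains no key assigned earlier.*

(b) *Let $\ell'$ be safe at a left step, and let $U$ be the set of unpinned elements with $\min(x,\tau)\le\ell'$. There is a set $W$ with $|W|\le2|U|$ such that every $u\notin W$ with $\min(\mathrm{key}(u),\tau(u))\le\ell'-5s$ is pinned and has $|\mathrm{key}(u)-\tau(u)|\le4s$.*

(c) *After a freezing step of scale $k$, all but $O(k)$ frozen elements lie in at most four* frozen lists. *Each is a contiguous run of the frozen elements in key order. Each has a core in one chart satisfying (P1) up to orientation, and targets as above. Two are a prefix and a suffix of $\sigma$, and the others are sublists of pieces.*

The proof is in §6.3.

## 4. Approximation Bounds

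### 4.1. Elements outside the cores

A merge carries some elements along without checking them. We first show that their errors do not accumulate.

Fix $m\le\infty$, and give each element the *label* $\lambda(u)=\min(\pi(u),m)$. At the start of a step of scale $k$ in round $i$, call a set $X$ *exceptional* if
$$|\lambda(u)-\lambda(v)|\le d_P(u,v)+10k\tag{1}$$
whenever $u,v\notin X$ lie in the core of $P$ and $d_P(u,v)\le R_i$. Here $P$ is any piece created so far, or a frozen list.

A set $Y\supseteq X$ is a *closure* of $X$ if every $u\notin Y$ has a *witness*. This is an element $v\notin X$ in the core of the current piece $P$ of $u$, with $d_P(u,v)\le3k$ and $|\lambda(u)-\lambda(v)|\le130k$. If $k=0$, then $X$ is its own closure.

**Lemma 4.1.** *Let $X$ be exceptional. Let $Y'$ be a closure of an exceptional set for the same labels, between one and four steps earlier. Then $X$ has a closure $Y$ with $|Y|\le2|X|/\eta+6\eta|Y'|$.*

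**Proof.** Assume $k>0$. The pieces created so far form a forest. Call a piece *small* if it has at most $k$ elements. Let $Y_1$ be the union of the small pieces $Q$ with $|Q\cap X|>\eta|Q|$. Then $X\subseteq Y_1$ and $|Y_1|\le|X|/\eta$.

In any other small piece $Q$, call the core elements outside $X$ *typical*. They form a fraction at least $1-2\eta$ of $Q$. Let $\lambda(Q)$ be the label of one of them. By (1), all typical labels are within $11k$ of $\lambda(Q)$. By (P2), some typical element lies in the core of the parent of $Q$, if there is one. So the labels of a child and its parent differ by at most $22k$ when both are defined.

For $u\notin Y_1$, let $Q(u)$ be the highest small piece containing $u$. Call $|\lambda(u)-\lambda(Q(u))|$ the *drift* of $u$.

*At most $2|Y'|$ elements have drift above $60k$.* Let $Q'$ be the lower of $Q(u)$ and the piece containing $u$ at the earlier step. These pieces are equal or disjoint as $u$ varies. At most two merges have occurred since that step, so $|\lambda(Q')-\lambda(Q(u))|\le44k$. Applying (1) to the earlier witnesses shows that labels in $Q'\setminus Y'$ differ by at most $2k$. If less than half of $Q'$ lies in $Y'$, then $Q'\setminus Y'$ contains a typical element, so drifts in $Q'\setminus Y'$ are at most $57k$. This proves the claim.

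*At most $3\eta(2|Y'|+|Y_1|)$ elements have drift above $104k$.* For such an element $u$, take the highest piece $Q$ below $Q(u)$ that contains $u$ and has $|\lambda(Q)-\lambda(Q(u))|>71k$. These pieces are equal or disjoint, and by maximality the difference is at most $93k$. So $u$ is not typical in $Q$, while every typical element of $Q$ is in $Y_1$ or has drift above $60k$. The claim follows from $2\eta/(1-2\eta)\le3\eta$.

It remains to find a witness for an element $u$ of drift at most $104k$. If $Q(u)$ is its current piece $P$, any typical element will do. Otherwise, the parent $Q^+$ of $Q(u)$ has more than $k$ elements. Take a typical element $v_0$ of $Q(u)$ in the core of $Q^+$, and $k$ consecutive elements of $Q^+$ that include $v_0$.

At least $k/2$ of these lie in the cores of both $Q^+$ and $P$, and all are within $3k$ of $u$ in $P$. Any such core element outside $X$ is a witness, with label error at most $126k$. If there is none, then $u$ is within $3k$ of at least $k/2$ elements of $X$. This happens for at most $14|X|$ elements $u$. Adding the bounds gives the lemma. ∎

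### 4.2. Errors at each scale

**Near errors.** Take $m=\infty$. Let $X_i$ contain the elements that are dropped from $\tau_i$, lie within $2R_i$ of a cut of $\tau_i$, or lie outside the separated strands of Lemma 3.1. If round $i$ has a full test, add the elements whose claim in it is dropped or false.

The set $X_i$ is exceptional at every step of round $i$. Indeed, (C2) applies to the pairs in (1). It puts them in one separated strand and gives $|d_\pi-d_P|\le10k$.

**Far errors.** For the left test of $I$, take $m=m(I)$. Let $X_I$ contain the elements whose claim in this test is dropped or false. At every step of its round, core elements outside $X_I$ satisfy
$$|\min(x(u),m)-\lambda(u)|\le3k,\tag{2}$$
so $X_I$ is exceptional. Right tests are symmetric, and sums over $I$ below include both sides.

Use Lemma 4.1 at the start of each round to obtain closures $Y_i$ and $Y_I$. For $Y'$, take $Y_{i-1}$ or the closure for the heaviest child of $I$, which has the same $m$. Put
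$$E_i=|Y_i|+b_i+h_i\cdot\#\{\text{cuts of }\tau_i\},\qquad E_I=|Y_I|.$$
Weights grow by a factor at most $\Lambda^{4(p+1)}\le1/(12\eta)$ at each step of these recursions, and each closure is used at most once as $Y'$. Lemmas 3.1–3.3 and 4.1 therefore give
$$\mathbb E\Big[\sum_i\omega_iE_i+\sum_Iw_IE_I\Big]\lesssim\mathrm{OPT}.\tag{3}$$

**Lemma 4.2.** *After the relative merge of round $i$, at scale $k$, the set $V$ has a cover of cost $\lesssim E_i+h_i$ by $O(k)$-strands of active pieces and frozen lists. Moreover*
$$\sum_{P\ \mathrm{active}}\min(|P|,h_i)\lesssim E_i+h_i.\tag{4}$$
*If $I$ has round $i$, then after the absolute merge of that round, $\{\pi<m(I)\}$ has such a cover of cost $\lesssim E_I+h_i$.*

**Proof.** Write $h=h_i$, $R=R_i$ and $Z=\{\pi<m\}$. In the relative case, let $X=X_i$. Call the intersections of separated strands with charts, minus $X$, the *regions*. In the absolute case, let $X=X_I\cup\{m-R\le\pi<m\}$, with the single region $Z\setminus X$. The following facts hold in both cases, the last by (C2) or (2).

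- A region lies in one chart, and $t$ agrees with $\pi$ on it within $k$, up to an isometry.
- Its elements differ from all other elements outside $X$ by more than $R/2$, both in label and in $t$.
- Two core elements of an old piece or frozen list that lie in one region satisfy $|d_P-d_\pi|\le10k$.

Let $Y$ be a closure of $X$ at this step, obtained from Lemma 4.1. Put $F=|Y|+h\cdot\#\{\text{charts}\}$. It suffices to prove the bounds with $F$ on the right.

*Covering one list.* Let $P$ be an old piece, a new piece or a frozen list. Split it at every $(k+1)$th element that is in $X$ or outside the core, and discard all elements of these two kinds. Consecutive survivors in one part are at distance at most $k+1$. By (1), or by (P1) for a new piece, the survivors of a part all lie in one region or all lie outside $Z$. In the first case they form an $O(k)$-strand. Leaving lists of size at most $h$ uncovered, we cover $P\cap Z$ at cost
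$$\lesssim\min(|P|,h)+|P\cap X|.\tag{5}$$

*Admission.* Call an old active piece *dirty* if $|P\cap Y|>\eta\min(|P|,k)$. The sum of $\min(|P|,h)$ over dirty pieces is $\lesssim F$. Any other old active piece has only one part. Using witnesses, it is either *inner*, with $P\setminus Y$ in one region, or *outer*, with $P\setminus Y$ disjoint from $Z$.

For an inner piece, one isometry matches all of $P\setminus Y$, with error at most $(20+130+3+1)k$. So inner pieces are admitted. An admitted inner or dirty piece has at most $|P\cap Y|$ unmatched elements. An admitted outer piece has all its keys at least $m-O(k)$.

Let $H$ be the set of elements of $Z$ that are not matched in an admitted piece. Apply (5) to the frozen lists and to the dirty pieces that were not admitted. This gives a cover of $H$, by strands contained in $H$, of cost $\lesssim F$.

*Counting new pieces.* Call a new piece *low* if its smallest key is below $m-R/2$. When $m=\infty$, all new pieces are low. The others meet $Z$ only in $X$ or in unmatched elements, hence in $\lesssim F$ elements altogether.

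In each chart, set aside the last two low pieces. Pair every other low piece $P$ with its successor. Their union has defect above $10^4k$ and all its keys below $m-R/2$. It has no outer child, and its lost positions belong to elements of $X\cup H$. There are three cases.

- No lost position belongs to a strand of the cover of $H$. The union then accounts for at least $h$ unmatched elements or lost positions, out of a total $\lesssim F$. Each is used by at most two unions.
- An end of the $t$-hull of such a strand lies strictly inside the key range. This happens for at most four unions per strand.
- The $t$-hull of such a strand contains the key range. The core of $P$ then lies within $O(k)$ of this hull and avoids the strand. Such pieces have total size $O(k)$ per strand.

Thus the sum of $\min(|P|,h)$ over low pieces is $\lesssim F$. In the relative case this gives (4). Applying (5) to the low pieces completes the cover. ∎

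We now pass to the final order. A pair is *inverted* if two orders rank it differently. Its *gap* is the absolute difference of its labels.

**Lemma 4.3.**

(a) *For each round $i$, $V$ has a cover of cost $\lesssim E_i+h_i$ by $(G_i/2)$-strands of $\sigma$.*

(b) *If $E_i<h_i$, then $|\sigma-\pi|\le G_i/2$ outside a set of size at most $3E_i$.*

(c) *If $I$ has round $i$ and $E_I<h_i$, then a set of size at most $3E_I$ meets every pair that is inverted between $\pi$ and $\sigma$ and has gap above $G_i/2$, for $m=m(I)$.*

**Proof.** (a) Start from Lemma 4.2, using only lists longer than $h_i$. Later steps preserve each list up to reversal. They interrupt it only by inserting a short piece $Q$ into a long one, or by freezing a piece $Q$ at a point.

Each such interruption lowers the left side of (4) by at least $\min(|Q|,h_i)$, and no step raises it. Measure each run of inserted elements between consecutive elements of a list by its size, capped at $h_i$. An insertion raises the total of these measures by at most $\min(|Q|,h_i)$. Indeed, if it affects several lists, then they are nested, and all the runs but the innermost already contain more than $h_i$ elements.

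The total is therefore $\lesssim E_i+h_i$. After $\lesssim1+E_i/h_i$ further splits, each strand has at most $h_i-1$ inserted elements in its hull. This proves (a).

(b) Since $b_i<h_i$, the full test is present, and (2) holds with $m=\infty$ outside $X_i$. Using witnesses at the left step, every $u\notin Y_i$ has $|x(u)-\tau(u)|\le137k$ and is pinned. As $|Y_i|\le k$, the value $\infty$ is safe. Lemma 3.5(b) gives $|\sigma-\tau|\le8s+2k$ outside $W$. Also $|\tau-\pi|\le k$ outside $Y_i$.

(c) In the same way, $|\min(x,m)-\min(\tau,m)|\le137k$ outside $Y_I$. So $\ell'=m-1-200k$ is safe, with $U\subseteq Y_I$. Let $u,v\notin W\cup Y_I$ satisfy $\lambda(v)-\lambda(u)>G_i/2$. Then $\tau(u)\le\ell'-9s$. If $\mathrm{key}(v)\le\mathrm{key}(u)$, Lemma 3.5(b) applies to both elements and gives $\tau(v)\le\tau(u)+8s$, a contradiction. ∎

### 4.3. Summing over the scales

Consider two orders $\rho,\rho'$, with labels $\min(\rho,m)$. Call them *$e$-aligned in round $j$* if one of the following holds.

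- **(A)** A set of size at most $e$ meets every inverted pair with gap above $G_j$.
- **(B)** We have $e\ge h_j$, and at most $e/h_j$ subsets of $\{\rho<m\}$ cover all but $e$ of its elements. Each subset has at most $G_j$ other elements in its $\rho$-hull. Within each subset, either all pairs with gap above $G_j$ are inverted, or none is.

**Lemma 4.4.** *Let $\vartheta$ be a profile, extended as in §2.2. Either put $m(I)=\infty$ for all cells, or take $\vartheta=\theta^F$ with $m(I)$ as in §3.1. Suppose that for all cells $I\subseteq\hat I$ of positive mass, $\rho,\rho'$ are $e(\hat I)$-aligned in the round of $\hat I$, with $m=m(I)$. Then*
$$\sum_u\sum_{t=1}^n|\vartheta(t-\rho(u))-\vartheta(t-\rho'(u))|^p\lesssim\sum_I|I|\,\vartheta(I)^p\,e(I).\tag{6}$$

The proof is in §6.4. Note that $\vartheta(|d|)=\vartheta(d)+\vartheta(-d)-\vartheta(0)$. Changing first the rows and then the columns, we see that $\|T_\rho(\vartheta)-T_{\rho'}(\vartheta)\|_p^p$ is $\lesssim$ the left side of (6) plus its mirror image. Beyond the last round, any two orders are $0$-aligned.

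**Proof of Theorem 2.1.**

*The far part.* Let $I\subseteq\hat I$, with $\hat I$ of round $j$. Then $|m(I)-m(\hat I)|<h_j$. If $E_{\hat I}<h_j$, Lemma 4.3(c) gives (A). Otherwise Lemma 4.2 gives (B), since every list appears in $\sigma$ in its own order or reversed. In both cases $e(\hat I)\lesssim E_{\hat I}$, so
$$\|T_\sigma(\theta^F)-T_\pi(\theta^F)\|_p^p\lesssim\sum_Iw_IE_I.\tag{7}$$

*One range of near distances.* Let $\theta_J$ equal $\theta^N$ on $[\Gamma_J,\Gamma_{J+1}]$ and be constant on either side. Let $M_J$ be its total mass, which we may assume positive. For $j\le J$, put $\omega_j^J=h_j\sum\theta_J(I)^p$, summed over the cells of round $j$. Then
$$\omega_j=\sum_{J\ge j}\omega_j^J,\qquad\sum_{j\le J}\omega_j^J\lesssim\omega_J^J,\qquad h_JM_J^p\lesssim\omega_J^J .$$

If $E_J<h_J$, let $B$ be the set in Lemma 4.3(b), and regard $V\setminus B$ as a single strand. Otherwise separate the strands of Lemma 4.3(a), and let $B$ be the uncovered set. In both cases $|B|\lesssim E_J$.

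Obtain $\tilde\pi$ from $\pi$ by moving $B$ to the end. Obtain $\tilde\sigma$ from $\tilde\pi$ by reordering each strand according to $\sigma$, reversed if its isometry is decreasing.

Fix $d\le R_J$. A pair at distance at most $d$ in $\sigma$ stays so in $\tilde\sigma$ unless it meets $B$. All orders have the same number of such pairs, so at most $4d|B|$ pairs cross the threshold $d$. Summing over thresholds, and bounding each entry of the difference by $M_J$, gives
$$\|T_\sigma(\theta_J)-T_{\tilde\sigma}(\theta_J)\|_p^p\lesssim h_JM_J^p|B|.$$
The same holds for $\pi$ and $\tilde\pi$.

Now take $m=\infty$. The orders $\tilde\pi,\tilde\sigma$ are $0$-aligned in every round $j>J$. For $j\le J$, they are $e$-aligned with $e\lesssim E_j+E_J$. Indeed, if $E_j+E_J<h_j$, then Lemma 4.3(b) applies to both rounds and gives (A). Otherwise, trim the strands of round $j$ and intersect them with those of round $J$. Both families have disjoint $\pi$-hulls, so the number of intersections is at most the total number of strands. This gives (B). Lemma 4.4 now yields
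$$\|T_\sigma(\theta_J)-T_\pi(\theta_J)\|_p^p\lesssim\sum_{j\le J}\omega_j^JE_j.\tag{8}$$

*All near distances.* Consider a pair whose distances in $\sigma$ and $\pi$ are $d<d'$, in either order. Put $\Delta_J=\theta_J(d)-\theta_J(d')$. This vanishes unless $d<\Gamma_{J+1}$ and $d'>\Gamma_J$. By Hölder's inequality,
$$\Big(\sum_J\Delta_J\Big)^p\lesssim\sum_J\Delta_J^p\,(\Gamma_{J+1}/d)^{1/2}.$$
Terms with $d\ge\Gamma_J/2$ are controlled by (8). If $d<\Gamma_J/2$ and $\Delta_J\ne0$, the pair cannot lie in one strand or in two separated strands, so it meets $B$. Such pairs contribute $\lesssim h_JM_J^p|B|\lesssim\omega_J^JE_J$. Hence
$$\|T_\sigma(\theta^N)-T_\pi(\theta^N)\|_p^p\lesssim\sum_j\omega_jE_j .$$
Together with (7) and (3), this gives $\mathbb E\|T_\sigma(\theta)-T_\pi(\theta)\|_p^p\lesssim\mathrm{OPT}$. The triangle inequality and Jensen's inequality complete the proof. ∎

## 5. Conclusion

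For every fixed finite $p$, Robust Seriation over $\mathcal S_R$ has a randomized constant-factor approximation, and no approximation scheme unless P = NP. Our constants and running time are far too large for direct use. Two questions remain: whether the additive term for $\mathcal S_R'$ can be removed, and whether a similar guarantee holds for the seriation with duplications of Recanati et al. [2018].

## 6. Supplementary Material

### 6.1. Computing the references

**Lemma 6.1.** *Let $K_1,\dots,K_n$ be real intervals and $\vartheta$ a profile. Call a cell $I$* hit *if at least $|I|$ of the intervals contain the upper or the lower half of $[\vartheta(\max I),\vartheta(\min I)]$. Then*
$$\sum_{I\ \mathrm{hit}}|I|\vartheta(I)^p\lesssim\sum_v|K_v|^p.$$

**Proof.** For each hit cell of positive mass, choose an open half contained in at least $|I|/2$ intervals. Fix a real $t$, and let $e_1\ge e_2\ge\cdots$ be the lengths of the intervals containing it. At most one cell per round has $t$ in its chosen half, and that cell satisfies $\vartheta(I)\le2e_{\lceil|I|/2\rceil}$. Cell lengths grow geometrically, so these cells have $\sum|I|\vartheta(I)^{p-1}\lesssim\sum_re_r^{p-1}$. Integrate over $t$. ∎

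**Proof of Lemma 3.1.** If $\omega_i=0$, take any order and $b_i=\max(n,h_i)$. Otherwise, sample one of the cells $I=[a,a+h]$ defining $\omega_i$, with probability proportional to $\theta^N(I)^p$. Note that $2a<n$.

Let $N(u)$ be the set of $v$ with $A_{uv}>(\theta^N(a)+\theta^N(a+h))/2$. An entry is wrong if $d_\pi(u,v)\le a$ and $v\notin N(u)$, or if $d_\pi(u,v)\ge a+h$ and $v\in N(u)$. Call $u$ *bad* if its row has at least $h$ wrong entries, and *good* otherwise. Let $b_i$ be twice the number of bad elements. Apply Lemma 6.1 in each row to the intervals between $A_{uv}$ and $T_\pi(\theta)_{uv}$. This gives $\mathbb E\sum\omega_ib_i\lesssim\mathrm{OPT}$.

Consider the pseudometric $D(u,v)=|N(u)\triangle N(v)|$. Define $D^*$ in the same way from the true windows $\{v:d_\pi(u,v)\le a\}$. On good pairs, $|D-D^*|\le6(h-1)$. For positions with $0\le y-x\le2a+1$,
$$D^*(x,y)=\psi(y)-\psi(x),\qquad\psi(x)=\max(x-a,1)+\min(x+a,n),$$
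and the increments of $\psi$ are 1 or 2. More distant pairs have $D^*\ge2a+2$, and have $D^*\ge5$ unless they are the two ends.

We will choose a set of *centers* and a length $L$. Join two centers if their distance is at most $L$ and no third center is strictly closer to both of them. This is a truncated relative neighborhood graph [Toussaint, 1980]. Delete all edges at centers of degree at least three, then one edge from each cycle, and concatenate the paths.

*The case $h=1$.* Let every element be a center, and take $L=2$. A bad element is within distance 2 of only $O(1)$ good ones. So all but $O(b_i)$ elements are joined exactly to their $\pi$-neighbors, and every cycle contains an exception. Thus all but $O(b_i)$ consecutive pairs of $\pi$ remain consecutive. Their maximal runs are the required strands. If $b_i=0$, we recover $\pi$ up to reversal.

*The case $h>1$.* Here $a\ge\Lambda^8h$. Call an element *dense* if at least $h$ elements are within distance $10h$ of it. Take as centers a maximal family of dense elements with pairwise distances above $100h$, and let $L=300h$. Attach each element to a center within $100h$, if there is one. Define $\tau_i$ by replacing each center with its attached elements, and listing the unattached elements last.

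For the analysis, let each bad element mark its own position. Let it also mark the position of one good element within distance $1000h$, if there is one. Sort the marks, and delete the positions within $10^4h$ of every $h$th mark. This deletes $O(b_i)$ positions and leaves at most $1+b_i/h$ intervals.

Fix one interval. Fewer than $h$ marks lie within $10^4h$ of it. So its good elements, and those within $1000h$ positions of it, are dense. Every center within distance $900h$ of one of its good elements has a good *proxy* within distance $10h$.

Distances between such centers equal $D^*$ between their proxies, up to $26h$. In the coordinate $\psi$, proxies are therefore more than $74h$ apart. Every nearby good element is within $116h$ of a proxy, so consecutive proxies are at most $234h$ apart. Since $74>2\cdot26$ and $234+26\le300$, the graph joins exactly the consecutive centers along this interval.

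Breaking cycles removes at most one of these edges. If it does, split the interval there and discard $O(h)$ positions. On each remaining interval, $\tau_i$ lists the good elements monotonically, except for pairs at distance $O(h)$. It inserts $O(h)$ other elements among them. They therefore form an $O(h)$-strand.

If $b_i<h$, no position is deleted, every center has a proxy, and the graph is a path. This gives the last assertion. ∎

**Proof of Lemma 3.2.** For each power of two $M\ge2$, consider the range $[\theta^F(n-M+1),\theta^F(n-2M+1)]$, if it has positive length. Clip the entries of $A$ and of $(\theta(|x-t|))_{x,t}$ to this range, and subtract them from its upper end. Call the results $\bar A$ and $\bar T$. Put
$$e_u=\|\bar A_u-\bar T_{\pi(u)}\|_p,\qquad \nu_u=\|\bar T_{\pi(u)}\|_p,$$
with columns identified through $\pi$. The ranges have disjoint interiors, so $\sum_M\sum_ue_u^p\le\mathrm{OPT}$.

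At most $4M$ rows of $\bar T$ are nonzero. Rows in the left half are sorted, and they decrease entrywise as $x$ grows. Rows in opposite halves have disjoint supports. A row has at most $2M$ nonzero entries, and each of the first $M/2$ rows has at least $M/2$ maximal entries. So each of these rows has at least a quarter of the largest row norm.

For each $u$, choose the left row of $\bar T$ nearest to the sorted row $\bar A_u$. Up to reflection, it is within $2e_u$ of the true row. It remains to choose a side.

Sample an anchor $o$ uniformly among the $M/2$ rows of $\bar A$ of largest norm. Its side is one bit of advice. Put $u$ on the side of $o$ exactly when
$$\|\min(\bar A_u,\bar A_o)\|_p\ge\tfrac12\min(\|\bar A_u\|_p,\|\bar A_o\|_p).$$
Without noise, the left side is $\min(\nu_u,\nu_o)$ for equal sides, and zero otherwise. So a wrong decision implies $\min(\nu_u,\nu_o)\lesssim e_u+e_o$.

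Match the possible anchors bijectively to the first $M/2$ elements of $\pi$, by a map $o\mapsto o'$ with $\|\bar A_o\|_p\ge\|\bar A_{o'}\|_p$. Then $\nu_u\le4(\nu_o+e_o+e_{o'})$ for all $u$. A wrong decision therefore implies $\nu_u\lesssim e_u+e_o+e_{o'}$. Also $\mathbb E(e_o^p+e_{o'}^p)\lesssim\sum_ue_u^p/M$, and only $4M$ of the $\nu_u$ can be nonzero. The resulting positions $y_M(u)$ thus satisfy
$$\mathbb E\sum_u\|\bar T_{y_M(u)}-\bar T_{\pi(u)}\|_p^p\lesssim\sum_ue_u^p.\tag{9}$$

Let $I=[a,a+h]$ be a far cell of positive mass. If $a+h=n+1$, then $m(I)<h$, and no reference can have a mismatch. Otherwise $I\subseteq[n-2M+1,n-M+1]$ for some $M$, and we use $y_M$.

Suppose the left test has a mismatch at $u$, between positions $x<x'$. The $h$ columns $t=x+a+h,\dots,x+a+2h-1$ are then at most $n$. They satisfy $|t-x|\ge a+h$ and $|t-x'|\le\max(a,n')$. So $I$ is hit by the intervals between the two clipped rows. Right tests are symmetric. Lemma 6.1 and (9) finish the proof. ∎

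### 6.2. Merging

**Proof of Lemma 3.4.** Suppose the intervals $g([1,|P|])$ of two long pieces in one chart share $q$ points. Their matched elements have distinct coordinates, so $2(q-k)\le q+400k$. Thus $q\le402k$, and the shortened intervals are disjoint.

Every matched element has $|\mathrm{key}-t|\le1400k$. Within $1400k$ of the interval of a long piece, at most $2801k$ positions are not occupied by its own matched elements. This bounds both the lost positions in its block and the matched elements inserted into it. So every block has defect at most $10^4k$, and (P2) follows.

Every new piece therefore has defect at most $10^4k$. Let $u$ precede $v$ in its core. Matched elements between them have coordinates in $[t(u)-2800k,t(v)+2800k]$. Conversely, each position strictly between $t(u)+2800k$ and $t(v)-2800k$ is lost or belongs to an element between them. Hence $r_P(v)-r_P(u)=t(v)-t(u)+O(k)$, which gives (P1). ∎

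### 6.3. Freezing

**Proof of Lemma 3.5.** We use induction on the steps, and describe a left step. Let $\ell'\le\ell$ be safe. Let $W$ be the union of $U$ and the current pieces with at least half their elements in $U$. Then $|W|\le2|U|\le2k$. We first record five facts.

(i) *An interval $O\subseteq(-\infty,\ell']$ contains at most $|O|+401k$ targets, counted with multiplicity.* This follows from the injectivity of $\tau$.

(ii) *A piece frozen at a point has size at most $3s$.* At least half its elements have $\tau\le z$, and at most $s+201k$ of them can.

(iii) *All later keys exceed $z$.* For rule 1, this follows from $\alpha>z$. For rule 2, every piece left active has fewer than half its elements in $\{\tau\le z\}$, and merging preserves this property.

(iv) *Every $u\notin W$ with $\tau(u)\le\ell'-5s$ is frozen by the end of the step.* Otherwise its piece has at most $s$ targets in $(-\infty,z]$. Since $u$ is pinned, all the targets of the piece are then at most $\ell'-3s$. Its elements outside $U$, a majority, are pinned and have $\tau\le z$. So rule 2 would have frozen it. In particular, at most $5s$ elements with $\tau\le z$ remain active.

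(v) *If rule 1 is applied to $P$ now or was applied earlier, on either side, then at most $s$ targets of $P$ in $(-\infty,\ell']$ lie outside the free interval of that moment.* By the order of processing, such a target lies in the span of another frozen piece, or on the frozen side of the frontier of a step preceding that of $P$. By (i), at most $401k$ are of the first kind. Of the second kind, at most $k$ belong to unpinned elements, and at most $400k$ lie within $200k$ of the two extreme earlier frontiers. The remaining elements have $\tau$ on the frozen side of such a frontier, yet stayed active. By (iv) at the earlier scales, there are at most $10s/\Lambda\le k$ of them. The total is at most $803k$.

*Proof of (a).* By (v), a piece selected by rule 1 has a target in the free interval. The assertion about earlier keys follows from the updates of $\alpha$ and $\beta$. Fact (v) also gives, for pieces frozen along their spans,
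$$\min(x(u),\mathrm{key}(u))\le\ell'-s\ \Longrightarrow\ |\mathrm{key}(u)-x(u)|\le s.\tag{10}$$

*Proof of (b).* By (iii) and (iv), $u$ is frozen by the end of this step. If it was frozen along a span, (10) proves the claim.

Suppose it was frozen at a point. Some element of its piece outside $U$ has $\tau\le\ell'-5s$: either $u$ itself, or an element at or below the median. This element is pinned, so by (ii) the whole span lies in $(-\infty,\ell']$. All elements of the piece outside $U$ are therefore pinned. They form a majority, and their values of $\tau$ differ by at most $4s$. So the median is within $4s$ of $\tau(u)$.

*Proof of (c).* A left step whose frontier does not exceed an earlier left frontier freezes nothing. For rule 2, this follows from (iii). Rule 1 would need more than $s-201k$ active elements with $\tau\le z$, contrary to (iv) at the earlier step.

Consider the last left step whose frontier exceeded all earlier ones, and use its parameters, with $\ell'=\ell$. By (iii), the elements with key at most $z$ form a prefix of $\sigma$ that is already frozen. Take as its core the elements to which (b) applies. They lie in the absolute chart.

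Only $O(k)$ elements of this prefix are outside the core. Apart from $W$, their keys lie in $(\ell-5s,z]$. Those frozen along spans are bounded by (10) and (i). A piece frozen at such a point has at least half its elements in $\{\tau\le z\}$. By (b), each of those is in $W$ or has $\tau>\ell-9s$, so these pieces have total size $O(k)$.

Every element outside $W$ with $\tau\le\ell-5s$ is in the core. Counting smaller keys therefore gives $\sigma=\tau+O(k)$ on the core. This is (P1), and we take $\sigma$ as the target.

The other elements frozen on the left have targets above $z-s$, by (10). By (i), only $O(k)$ of them have targets at most $\ell$. The rest lie in pieces whose spans contain $[z,\ell]$, and (i) allows at most one such piece. From it, take the elements whose keys lie strictly between the extreme left and right frontiers. They form a contiguous run, and its other elements lie in the prefix or the suffix. The right side is symmetric. ∎

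### 6.4. From alignment to cost

The second step below adapts the comparison between inversions and displacements of Diaconis and Graham [1977]. The third uses a Whitney decomposition.

**Proof of Lemma 4.4.** First fix $m$, and suppose the orders are $e_j$-aligned in all rounds $j\ge i$.

*Step 1: orientation.* By downward induction, we construct sets $W_j$ that meet every inverted pair with gap in $(G_j,G_{j+1}]$. Take $W_j=\emptyset$ when $G_j\ge n$. In case (A), the set is given.

In case (B), trim the subsets so that their hulls are disjoint. Put the following elements into $W_j$:

- the uncovered elements of $\{\rho<m\}$, and those with $m-G_{j+1}\le\rho<m$;
- for each subset, the elements outside it that lie within $G_{j+1}$ of its hull;
- every subset whose pairs with gap above $G_j$ are all inverted.

This set has the required property. To bound the last item, pair the positions in the hull of such a subset at distance $G_{j+1}+1$, leaving $O(G_{j+1})$ unpaired. Every pair contained in the subset meets $W_{j+1}$. So $|W_j|\le Ce_j+2|W_{j+1}|$ with $C\lesssim1$, and hence
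$$\sum_{j\ge i}h_j|W_j|\lesssim\sum_{j\ge i}h_je_j.$$

*Step 2: displacement.* Put $\delta(u)=|\min(\rho'(u),m)-\min(\rho(u),m)|$. An element $u$ has at least $\delta(u)$ inverted partners with positive gap. At least $\delta(u)/2$ of them have gap at least $\delta(u)/2$.

Suppose $\delta(u)>2G_i$. Each of these latter pairs has gap in $(G_j,G_{j+1}]$ for some $j\ge i$. It meets $W_j$, and $\delta(u)\le2G_{j+1}$. If $u\in W_j$ for one such pair, charge $\delta(u)$ to $u$ in round $j$. Otherwise charge 2 to each partner.

An element $v\in W_j$ is charged as a partner only by elements $u$ with $\min(\rho(u),\rho'(u))$ within $3G_{j+1}$ of the label of $v$. There are $\lesssim h_j$ of these. Therefore
$$\sum_{u:\ \delta(u)>2G_i}\delta(u)\lesssim\sum_{j\ge i}h_je_j.\tag{11}$$

*Step 3: one row.* Put $\mu(I)=\vartheta(I)^p-\sum\vartheta(I')^p\ge0$, where the sum is over the children of $I$. Then $\sum_{I'\subseteq I}\mu(I')=\vartheta(I)^p$. Write $G(I)=G_i$ for a cell of round $i$.

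Fix $u$, with positions $x$ and $x+H$ in the two orders, where $H\ge1$. Let $D=\infty$ if all $m(I)$ are infinite, and $D=n-x$ otherwise. Put $\phi(d)=\min(H,D-d+1)$. The maximal cells with $\phi(\max I)>2G(I)$ partition $(-\infty,D]$. Call them *tiles*. On a tile $I$, maximality gives $|I|\le\phi\lesssim|I|$.

Let $d\le D$. A tile overlapping $[d-H,d]$ lies within distance $\lesssim|I|$ of $d$, and has $|I|\gtrsim\phi(d)$. So only $\lesssim1$ tiles of each round overlap this interval. Hölder's inequality gives
$$(\vartheta(d-H)-\vartheta(d))^p\lesssim\sum_{\text{overlapping tiles}}\vartheta(I)^p\,\big(|I|/\phi(d)\big)^{1/2}.$$
Each tile occurs for $\lesssim|I|$ values of $d$. Since $H\ge|I|$, the sum of $\phi(d)^{-1/2}$ over these values is $\lesssim|I|^{1/2}$. So row $u$ contributes $\lesssim\sum_{\text{tiles}}|I|\vartheta(I)^p$ to (6).

Let $\delta_{I'}(u)$ be the displacement of Step 2 with $m=m(I')$. If $I'$ has positive mass and lies in a tile $I$, then $\delta_{I'}(u)\ge\phi(\max I)$. This is at least $|I|$ and exceeds $2G(I')$. Row $u$ thus contributes
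$$\lesssim\sum_{I'}\mu(I')\,\delta_{I'}(u)\,\mathbf 1\{\delta_{I'}(u)>2G(I')\}.$$
Summing over $u$ and applying (11), the left side of (6) is
$$\lesssim\sum_{I'}\mu(I')\sum_{\hat I\supseteq I'}|\hat I|\,e(\hat I)=\sum_{\hat I}|\hat I|\,\vartheta(\hat I)^p\,e(\hat I).\qquad∎$$
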